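\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{An Instance-Optimal Distributed Frank-Wolfe Algorithm for Stochastic Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hou, Zeng, Wang, Sun and Chen proved that a network of $n$ agents can solve a smooth, convex, constrained stochastic program without projections at rate $\mathcal{O}(k^{-1/2})$. Under the same assumptions, and with the same resources per iteration, this paper obtains the rate $o(k^{-1/2})$ on every problem and identifies what determines the rate. Let $\psi(t)$ be the largest loss caused by minimizing the objective after a linear perturbation of norm at most $t$. For large $k$, the proposed algorithm has error at most $\psi(c\delta/\sqrt{nk})+\mathcal{O}(1/k)$ with constant probability, where $\delta^2$ bounds the gradient variance and $c$ is an absolute constant. The algorithm does not know $\psi$, and it loses no factor of $\log k$ or of the dimension. A lower bound of order $\psi(\delta/(4\sqrt{nk}))$ on the local minimax risk holds for every objective and every constraint set. We also prove a finite-time version of the upper bound, and show that no method that queries each sample once can match it.
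\end{abstract}

\begin{IEEEkeywords}
Distributed Optimization, Frank-Wolfe Algorithms, Stochastic Optimization, Recursive Momentum, Local Minimax Risk.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{I}{n} many estimation and learning tasks, data arrive at separate agents that can talk only to their neighbors. We consider $n$ agents on a connected graph who wish to solve
\begin{equation}\label{prob}
F^*:=\min_{x\in\X}F(x),\qquad F(x):=\frac1n\sum_{i=1}^nF_i(x),\qquad F_i(x)=\E[f_i(x,\xi^i)].
\end{equation}
Here $\X\subset\mathbb{R}^p$ is convex and compact, and only agent $i$ can sample $\xi^i$. The average $F$ is convex, but $F_i$ and $f_i$ need not be. Frank-Wolfe (FW) methods access $\X$ through a linear minimization oracle (LMO), which is often much cheaper than a projection.

Hou et al.\ \cite{hou} introduced the distributed momentum-based FW algorithm (DMFW), which uses one sample and one LMO call per agent in each iteration. Their Theorem~1 bounds the expected error after $k$ iterations by $\mathcal{O}(k^{-1/2})$. This exponent cannot be improved uniformly over all problems \cite{ny}. However, the hard problem in the lower bound changes with $k$, so that bound does not determine the rate on any given problem.

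To measure the difficulty of a given pair $(F,\X)$, define
\begin{equation}\label{psi}
\X(a):=\operatorname*{argmin}_{x\in\X}\{F(x)+\ip{a}{x}\},\qquad
\psi(t):=\max\{F(x)-F^*:\ x\in\X(a),\ \|a\|\le t\}.
\end{equation}
We call $a$ a \emph{tilt}. With $nk$ samples of variance $\delta^2$, a tilt of size about $\delta/\sqrt{nk}$ cannot be detected reliably. This suggests $\psi(\delta/\sqrt{nk})$ as a benchmark, and leads to the following question: \textit{can one distributed projection-free algorithm reach this benchmark on all problems, without knowing $\psi$ and without a logarithmic price for adaptation?} We show that it can, up to a constant in the argument of $\psi$ and the $\mathcal{O}(1/k)$ error of noiseless FW methods.

\subsection{Related Works}
\textbf{Projection-free and distributed} methods are usually analyzed in the worst case. For one agent, the rate $k^{-1/2}$ is attained by stochastic conditional gradient sliding \cite{lanzhou} and by one-sample FW \cite{zhang}. Sliding also gives the rate $1/k$ when a strong convexity constant is known. Distributed FW and sliding methods appear in \cite{wai,liquxu,nlz}. Kluger, Attia and Koren \cite{kak} recently determined, up to logarithms, how many agents a gossip method can use while keeping the centralized worst-case statistical rate.

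\textbf{Instance-dependent} guarantees have mainly been studied in centralized models. Zhu et al.\ \cite{zhu} defined the local minimax risk of stochastic convex optimization through a hardest alternative problem, and related it to a modulus of continuity. We adopt their notion of optimality. Their adaptive algorithm is one-dimensional and loses a logarithm. The restart and localization schemes of \cite{jn,ald} adapt to unknown polynomial growth, using projections and again losing logarithms. The variance-reduced method of \cite{fat} exploits a Kurdyka-{\L}ojasiewicz inequality with known parameters. Sharp constants are known under second-order growth and further regularity conditions \cite{frostig,duchiruan}, and tilts play a central role in \cite{duchiruan}.

\textbf{Small-gradient} methods are the closest in technique. Geometrically increasing regularization was used by Allen-Zhu \cite{az} and Foster et al.\ \cite{foster}; see \cite{loz} for the deterministic case and \cite{ads} for recent work on stationarity. In the unconstrained setting, \cite{foster} finds a gradient of norm $\mathcal{O}(k^{-1/2}\log^{3/2}k)$, which implies an error bound of the form \eqref{psi} with that logarithmic loss. The same paper proves that some logarithm is necessary in its oracle model. Table~\ref{tab} summarizes the comparison.

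\begin{table}[t]
\centering
\caption{Error after $k$ iterations for convex stochastic optimization}\label{tab}
\begin{tabular}{c|c|c|c|c}
\hline
Reference & Setting & Constraint access & Extra condition & Error\\\hline
\cite{hou} & distributed & LMO & none & $\mathcal{O}(k^{-1/2})$\\
\cite{lanzhou,zhang} & centralized & LMO & none & $\mathcal{O}(k^{-1/2})$\\
\cite{lanzhou} & centralized & LMO & known strong convexity & $\mathcal{O}(k^{-1})$\\
\cite{jn,ald} & centralized & projection & growth of order $q$ & $\widetilde{\mathcal{O}}(k^{-q/(2q-2)})$\\
implied by \cite{foster} & centralized & unconstrained & none & $\psi(\mathcal{O}(k^{-1/2}\log^{3/2}k))$\\\hline
\textbf{This work} & distributed & LMO & none & $\psi(c\delta/\sqrt{nk})+\mathcal{O}(k^{-1})$; always $o(k^{-1/2})$\\\hline
\end{tabular}

\smallskip
{\footnotesize Bounds in terms of $\psi$ hold with constant probability.}
\end{table}

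\subsection{Our contributions}
\begin{enumerate}
\item We give a distributed projection-free algorithm whose error is governed by $\psi$, with no loss in $\log k$ or in $p$ (Theorem~\ref{thm1}). It also keeps the optimal worst-case statistical term $\delta D/\sqrt{nk}$, where $D$ is the diameter of $\X$.
\item Its expected error is $o(k^{-1/2})$ on every problem covered by Theorem~1 of \cite{hou}. Under growth of unknown order $q\ge2$, it is $\mathcal{O}((nk)^{-q/(2q-2)}+k^{-1})$ (Corollary~\ref{cor}).
\item We bound the local minimax risk from below in terms of $\psi$ for every $(F,\X)$ (Theorem~\ref{thm2}). We also show that our finite-time guarantee is impossible with one gradient evaluation per sample (Theorem~\ref{thm3}).
\end{enumerate}

\section{Preliminaries and Algorithm Design}
\subsection{Notation and preliminaries}
The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write $\X^*=\X(0)$. The letter $c$ denotes an absolute constant that may change between occurrences. For a collection $u=(u^1,\dots,u^n)$ of local vectors, let
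\[
\bar u=\frac1n\sum_iu^i,\qquad |u|^2=\frac1n\sum_i\|u^i\|^2,\qquad |u|_\perp^2=\frac1n\sum_i\|u^i-\bar u\|^2=|u|^2-\|\bar u\|^2 .
\]

In one \emph{iteration}, each agent may draw one sample and evaluate its gradient at two points of $\X$, call the LMO once, and exchange one vector with its neighbors. An iteration of DMFW uses at least these resources.

We write $\nabla^m_i(x)$ for the average of $\nabla f_i(x,\xi)$ over $m$ fresh samples. Likewise, $\nabla^m_i(x,x')$ is the average of $\nabla f_i(x,\xi)-\nabla f_i(x',\xi)$ over $m$ fresh samples. Each of these is charged $m$ iterations.

For a quadratic $q$ and $m\ge2$, the routine $\mathrm{FW}_m(q)$ starts at any $\phi_0\in\X$ and sets
\[
\phi_{r+1}=\phi_r+\tfrac{2}{r+2}(\phi_r'-\phi_r),\qquad \phi'_r\in\operatorname*{argmin}_{\phi\in\X}\ip{\nabla q(\phi_r)}{\phi},\qquad r=0,\dots,m-1 .
\]
It returns the point among $\phi_1,\dots,\phi_{m-1}$ with the smallest gap $\gamma_r=\ip{\nabla q(\phi_r)}{\phi_r-\phi'_r}$. It is charged $m$ iterations.

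\subsection{Algorithm design}
The algorithm takes an integer budget $K$ and the constants $D,L,\delta,G$ of Section~\ref{sec:ass}. It communicates through a nonnegative doubly stochastic matrix $W$ that can be applied in $\tau\ge1$ rounds and satisfies
\begin{equation}\label{rho}
\|W-\mathbf{1}\mathbf{1}^{\mathrm T}/n\|\le\rho:=K^{-2}\min\{1,LD/G\}.
\end{equation}
With $C$ and $\lambda$ as in Assumption~\ref{a1}, we take $W=C^\tau$ and $\tau=1+\lceil\log(1/\rho)/(1-\lambda)\rceil$. Thus $\tau=\mathcal{O}(\log K)$. We suppose that $K\ge\tau$ and set
\begin{equation}\label{par1}
Q=\min\Big\{K,\frac{K^2}{\tau^2}\Big\},\quad
\eps=\max\Big\{\frac{\delta}{\sqrt{nK}},\frac{LD}{Q}\Big\},\quad
\ell=1+\Big\lceil\log_{16}\frac{LD}{\delta}\Big\rceil,\quad
J=1+\Big\lfloor\log_{16}\frac{\eps Q}{LD}\Big\rfloor .
\end{equation}
There are $J$ levels. Level $j$ has regularization $\mu_j$ and budget share $w_j$, given by
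\begin{equation}\label{par2}
\mu_j=16^{j-1}\frac{\eps}{D},\qquad
w_j=\max\Big\{2^{1-j},\ 2^{-|j-\ell|},\ 2^{j-J},\ \frac{\mathbf{1}\{j\le\ell\}}{\ell}\Big\}.
\end{equation}
Its number of steps and its batch sizes are
\begin{equation}\label{par3}
T_j=\Big\lceil\sqrt{L/(\mu_jw_j)}\Big\rceil,\qquad m_j=1+\lceil w_jK/T_j\rceil,\qquad b_j=\lceil w_jK\rceil .
\end{equation}

\begin{algorithm}[t]
\caption{Distributed Proximal Momentum-based Frank-Wolfe}\label{alg}
\begin{algorithmic}[1]
\STATE Each agent picks any $x^i\in\X$. Set $x_0=Wx$.
\FOR{$j=1,\dots,J$}
\STATE Set $u_0=v_0=x_{j-1}$, $\eta_t=2/(t+1)$ and $\beta_t=4L+\mu_jt(t+1)/2$.
\FOR{$t=1,\dots,T_j$}
\STATE \textit{Gradient estimate:} $\hat x_t^i=(1-\eta_t)u_{t-1}^i+\eta_tv_{t-1}^i$ and
\[
g_t^i=\begin{cases}\nabla_i^{m_j}(\hat x_t^i),& j\le\ell,\\ y_{j-1}^i+\nabla_i^{m_j}(\hat x_t^i,x_{j-1}^i),& j>\ell.\end{cases}
\]
\STATE \textit{Average consensus:} $s_t=Wg_t$.
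\STATE \textit{Frank-Wolfe steps:} $\theta_t^i=\mathrm{FW}_{m_j}(q_t^i)$, where
\[
q_t^i(v)=t\ip{s_t^i}{v}+\frac{t\mu_j}{2}\|v-x_{j-1}^i\|^2+\frac{\beta_{t-1}}{2}\|v-v_{t-1}^i\|^2 .
\]
\STATE \textit{Average consensus:} $v_t=W\theta_t$ and $u_t=(1-\eta_t)u_{t-1}+\eta_tv_t$.
\ENDFOR
\STATE Set $x_j=u_{T_j}$.
\STATE \textit{Momentum update:} $y_j^i=\nabla_i^{b_j}(x_j^i)$ if $j=\ell$, and $y_j^i=y_{j-1}^i+\nabla_i^{b_j}(x_j^i,x_{j-1}^i)$ if $j>\ell$.
\ENDFOR
\STATE \textbf{return} $x_J^i$ at each agent $i$.
\end{algorithmic}
\end{algorithm}

\textit{Proximal levels:} Level $j$ of Algorithm~\ref{alg} approximates one proximal step from $\bar x_{j-1}$ with weight $\mu_j$. Increasing the weight geometrically is an idea from \cite{az,foster}. As in \cite{ald}, only the latest center is kept.

\textit{Frank-Wolfe steps:} The loop over $t$ is the accelerated stochastic method of \cite{gl}, with projections replaced by FW steps as in \cite{lanzhou}.

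\textit{Momentum update:} From level $\ell$ on, gradients are estimated from differences, following the recursive estimators of \cite{sarah,storm} that also underlie DMFW. The error made at level $\ell$ is then shared by all later levels, so it acts as a single tilt. Fresh minibatch gradients would instead add a new error at each of order $\log K$ levels.

\begin{remark}
Only \eqref{rho}, nonnegativity and double stochasticity of $W$ are used. For symmetric $C$, Chebyshev acceleration \cite{scaman} run to accuracy $\min\{\rho,1/n\}$ gives such a matrix with $\tau=\mathcal{O}(\log(2n/\rho)/\sqrt{1-\lambda})$.
\end{remark}

\section{Main Results}
\subsection{Assumptions and facts}\label{sec:ass}
\begin{assumption}[Network]\label{a1}
The weight matrix $C$ of the graph is nonnegative and doubly stochastic, and $\lambda:=\|C-\mathbf{1}\mathbf{1}^{\mathrm T}/n\|<1$.
\end{assumption}
\begin{assumption}[Convexity]\label{a2}
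The set $\X$ is convex and compact with diameter at most $D$, and $F$ is convex on $\X$.
\end{assumption}
\begin{assumption}[Smoothness]\label{a3}
$\E\|\nabla f_i(x,\xi^i)-\nabla f_i(x',\xi^i)\|^2\le L^2\|x-x'\|^2$ for all $i$ and all $x,x'\in\X$.
\end{assumption}
\begin{assumption}[Stochastic gradients]\label{a4}
The samples are independent. For all $i$ and $x\in\X$, $\E\nabla f_i(x,\xi^i)=\nabla F_i(x)$ and $\E\|\nabla f_i(x,\xi^i)-\nabla F_i(x)\|^2\le\delta^2$.
\end{assumption}

These are the hypotheses of \cite[Theorem~1]{hou} in the form in which its proof uses them, with smoothness relaxed to mean square. Independence \emph{between agents} serves only to divide variances by $n$. Without it, our upper bounds hold with $n$ replaced by $1$ in \eqref{par1} and in the conclusions.

By enlarging $\delta$ or $L$ if necessary, we take $0<\delta\le LD$. By Jensen's inequality each $\nabla F_i$ is $L$-Lipschitz. By compactness there is $G>0$ with $\E\|\nabla f_i(x,\xi^i)\|^2\le G^2$ on $\X$.

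\begin{fact}\label{f1}
Let $\omega(s)=\max\{\dist(x,\X^*):x\in\X,\ F(x)-F^*\le s\}$. Then $\omega(s)\to0$ as $s\downarrow0$, and the following hold.

(a) $\psi(t)\le t\,\omega(Dt)\le Dt$.

(b) If $F(x)-F^*\ge\gamma\dist(x,\X^*)^q$ on $\X$, with $\gamma>0$ and $q>1$, then $\psi(t)\le(t^q/\gamma)^{1/(q-1)}$.

(c) If $x\in\X$ minimizes $F+\ip{a}{\cdot}$ over $\X$ up to error $e$, then $F(x)-F^*\le\psi(2\|a\|)+2e$.
\end{fact}
\begin{proof}
The limit follows from compactness and continuity. If $x\in\X(a)$ and $\|a\|\le t$, comparison with the nearest point of $\X^*$ gives $F(x)-F^*\le t\dist(x,\X^*)$. This implies (a) and (b).

For (c), take $x'\in\X(2a)$. Optimality of $x'$ gives $2\ip{a}{x'-x}\le F(x)-F(x')$. Hence
\[
F(x)-F(x')\le\ip{a}{x'-x}+e\le\tfrac12\big(F(x)-F(x')\big)+e ,
\]
and so $F(x)\le F(x')+2e$.
\end{proof}

The next fact is the standard FW gap bound \cite{jaggi,lanzhou}.
\begin{fact}\label{f2}
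If $q$ has Hessian $\beta I$ and $\theta=\mathrm{FW}_m(q)$, then $\ip{\nabla q(\theta)}{\theta-x}\le6\beta D^2/m$ for all $x\in\X$.
\end{fact}
\begin{proof}
Put $e_r=q(\phi_r)-\min_\X q$. Then $e_r\le\gamma_r$ and $e_{r+1}\le e_r-2\gamma_r/(r+2)+2\beta D^2/(r+2)^2$. Induction gives $e_r\le2\beta D^2/(r+2)$ for $r\ge1$. Multiplying the recursion by $r(r+2)/2$ and summing, we get
\[
\sum_{r=1}^{m-1}r\gamma_r\le\sum_{r=1}^{m-1}\big((r+\tfrac12)e_r+\beta D^2\big)\le3(m-1)\beta D^2 .
\]
Divide by $m(m-1)/2$.
\end{proof}

\subsection{Convergence rate for convex stochastic optimization}
Assumptions \ref{a1}--\ref{a4} are in force throughout this subsection. We first record the cost of the algorithm and some relations among its parameters.

\begin{lemma}\label{l1}
Algorithm~\ref{alg} takes at most $53K$ iterations. Moreover, $J\le K$, $\sum_jw_j\le8$, and for $1\le j\le J$,
\begin{gather}
\mu_j\le L,\qquad \frac{L}{\mu_jw_j}\le T_j^2\le\frac{4L}{\mu_jw_j},\qquad
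\frac{\mu_jLD^2}{w_j^2K}\le4^{j-J}\eps^2,\qquad \frac{\eps^2}{\mu_J}\le\frac{16LD^2}{Q},\label{rel1}\\
\mu_jw_j\ge 8L/\sqrt{nK}\quad\text{if }j>\ell.\label{rel2}
\end{gather}
\end{lemma}
See Appendix~\ref{pl1}. Next we describe the problem that level $j$ solves. Its tilt is the average error of the momentum variable:
\[
\zeta_j=0\quad(j\le\ell),\qquad \zeta_j=\frac1n\sum_i\big(y_{j-1}^i-\nabla F_i(x_{j-1}^i)\big)\quad(j>\ell).
\]
Define
\[
\Phi_j(x)=F(x)+\ip{\zeta_j}{x}+\frac{\mu_j}{2}\|x-\bar x_{j-1}\|^2,\qquad
x_j^\circ=\operatorname*{argmin}_{\X}\Phi_j,\qquad z_j=\mu_j(\bar x_{j-1}-x_j^\circ).
\]
These objects are determined before level $j$ draws its samples. The first-order optimality condition for $x_j^\circ$ and the convexity of $F$ show that
\begin{equation}\label{tilt}
x_j^\circ\in\X(\zeta_j-z_j).
\end{equation}
We will track the quantities
\[
e_j=\Phi_j(\bar x_j)-\Phi_j(x_j^\circ),\qquad S_j=\E\|z_j\|^2+\E\|\zeta_j\|^2,\qquad
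h_j=\frac{\mathbf{1}\{j\le\ell\}}{w_j}+4^{j-J}.
\]

\begin{lemma}\label{l2}
For $1\le j\le J$, we have $\mu_j\E e_j\le c\,(w_jS_j+h_j\eps^2)$.
\end{lemma}
See Appendix~\ref{pl2}. For $j>\ell$, sampling contributes no additive term to this bound. The next lemma, an elementary consequence of monotonicity, shows that the errors of successive levels add in squares.

\begin{lemma}\label{l3}
For every $a\in\mathbb{R}^p$, $x\in\X(a)$ and $1\le j\le J$,
\[
\|z_j\|^2\le\|\zeta_j-a\|^2+\mu_j^2\|\bar x_{j-1}-x\|^2 .
\]
\end{lemma}
See Appendix~\ref{pl3}. Lemmas~\ref{l2} and \ref{l3} together control the tilt in \eqref{tilt} at all levels.

\begin{lemma}\label{l4}
We have $S_1\le\eps^2$. For $1\le r\le j\le J$,
\[
S_j\le c\Big(S_r+\eps^2\sum_{s=r}^{j-1}h_s\Big).
\]
\end{lemma}
See Appendix~\ref{pl4}. We can now state the main result.

\begin{theorem}\label{thm1}
Suppose Assumptions \ref{a1}--\ref{a4} hold and $K\ge\tau$. Put $E_K=LD^2(K^{-1}+\tau^2K^{-2})$. Algorithm~\ref{alg} stops within $53K$ iterations, and its output has the following properties.

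(a) $\E F(\bar x_J)-F^*\le c\,\big(\delta D/\sqrt{nK}+E_K\big)$.

(b) With $\kappa=\ell$, there are random variables $R_1,R_2\ge0$ such that
\begin{equation}\label{main1}
F(\bar x_J)-F^*\le\psi(R_1)+R_2,\qquad \E R_1^2\le\frac{c\kappa^2\delta^2}{nK},\qquad \E R_2\le c\kappa^2E_K .
\end{equation}
In particular, for each $\alpha\in(0,1)$, with probability at least $1-\alpha$,
\begin{equation}\label{main2}
F(\bar x_J)-F^*\le\psi\Big(\frac{c\kappa\delta}{\sqrt{\alpha nK}}\Big)+\frac{c\kappa^2E_K}{\alpha}.
\end{equation}

(c) For every problem there is $K_0$ such that (b) holds with $\kappa=1$ for all $K\ge K_0$.
\end{theorem}
Appendix~\ref{pt1} gives the proof, including an explicit condition for $K_0$. Note that $\ell=1+\lceil\log_{16}(LD/\delta)\rceil$ does not depend on $K$, $n$, $p$ or the network.

\begin{corollary}\label{cor}
Suppose Assumptions \ref{a1}--\ref{a4} hold.

(a) On every problem, $\E F(\bar x_J)-F^*=o(K^{-1/2})$ as $K\to\infty$.

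(b) If $F(x)-F^*\ge\gamma\dist(x,\X^*)^q$ on $\X$ for some $\gamma>0$ and $q\ge2$, then
\[
\E F(\bar x_J)-F^*\le c\,\gamma^{-\frac1{q-1}}\Big(\frac{\kappa^2\delta^2}{nK}\Big)^{\frac{q}{2q-2}}+c\kappa^2E_K ,
\]
with $\kappa$ as in Theorem~\ref{thm1}. The algorithm uses neither $\gamma$ nor $q$.
\end{corollary}
See Appendix~\ref{pcor}.

\begin{remark}
The horizon need not be known. Run the algorithm with budgets that double, and report the last completed run. After $k$ iterations, that run has $K\ge k/212$. Hence the rates above also hold in terms of $k$. We state them for the network average, as \cite{hou} does. The local outputs satisfy $\frac1n\sum_iF(x_J^i)\le F(\bar x_J)+L\rho^2D^2/2$, by smoothness and \eqref{cons} below.
\end{remark}

\begin{remark}
The constant in \cite[Theorem~1]{hou} contains a factor $(4n)^{k_0/2}$, where $k_0$ is of order $1/(1-\lambda)$. In Theorem~\ref{thm1}, the network enters only through $\tau^2/K^2$. On the other hand, DMFW needs no tuning, whereas Algorithm~\ref{alg} uses $n$ and bounds on $L,D,\delta,G$ and $\lambda$. Our absolute constants are large and have not been optimized.
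\end{remark}

\subsection{Lower bounds}
The first lower bound holds at every objective and constraint set. It is a two-point argument of the kind used in \cite{zhu}.

\begin{theorem}\label{thm2}
Let $F_1,\dots,F_n$ have $L$-Lipschitz gradients, let Assumption~\ref{a2} hold, and put $t=\delta/(4\sqrt{nk})$. There are two problems satisfying Assumptions \ref{a2}--\ref{a4}, with objectives $F$ and $F+\ip{2a}{\cdot}$ for some $\|a\|\le t$, that have the following property. Any method that uses at most $k$ samples per agent and outputs a point of $\X$ has error at least $\psi(t)/2$ with probability at least $3/8$ on one of the two problems. This holds even if the method knows both candidates and has unlimited computation and communication.
\end{theorem}
See Appendix~\ref{pt2}.

\begin{remark}
The local minimax risk at $(F,\X)$, in the sense of \cite{zhu}, is therefore at least $\frac{3}{16}\psi(\delta/(4\sqrt{nk}))$. For fixed $\alpha$ and $K\ge K_0$, the first term of \eqref{main2} is the same function, with a constant factor in its argument. Here an instance is the pair $(F,\X)$, and the noise is the worst that the assumptions allow.

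An additive term is also needed in a dimension-free bound. For one agent, a method that outputs convex combinations of LMO answers can have error of order $LD^2/k$ even for a noiseless, strongly convex objective \cite{jaggi}.
\end{remark}

The second lower bound shows that evaluating a sample at two points is essential. Call a method \emph{single-query} if all it observes about each sample is one gradient, at a point chosen before the sample is drawn. This class contains projected stochastic gradient descent, stochastic conditional gradient sliding, and their minibatch and restarted versions. The proof adapts the noisy binary search argument of \cite{foster}.

\begin{theorem}\label{thm3}
Let $M\ge16$ be an integer, put $t=\delta\sqrt{\log M/(2nk)}$, and suppose $t\le LD/(2M)$. There are $M$ problems on $\X=[0,D]$ that satisfy Assumptions \ref{a2}--\ref{a4} and have $\psi(s)=s^2/(2L)$ for all $s<t$, with the following property. Any single-query method that uses at most $k$ samples per agent has error at least $tD/(4M)$ with probability at least $1/2$ on one of them.
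\end{theorem}
See Appendix~\ref{pt3}.

\begin{remark}
Fix $n,L,D,\delta$ and the network, and let $k=53K$. Choose $M$, depending only on $\ell$, so large that $t$ exceeds the argument of $\psi$ in \eqref{main2} with $\kappa=\ell$ and $\alpha=1/4$. On each of these problems, Algorithm~\ref{alg} has error $\mathcal{O}(1/k)$ with probability at least $3/4$. Every single-query method has error $\Omega(k^{-1/2})$ with probability at least $1/2$ on one of them, even with free projections.
\end{remark}

\section{Examples}
The following examples are analytical; we report no experiments.

\subsection{Regression and classification}
The stochastic ridge regression problem in \cite{hou} is strongly convex. So is its logistic regression problem over a ball, provided that the feature vectors span $\mathbb{R}^p$. In both cases Corollary~\ref{cor}(b) applies with $q=2$. It gives the rate $\mathcal{O}(1/k)$ without knowledge of the curvature.

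\subsection{Degenerate minima}
If $F$ and $\X$ are semialgebraic, the {\L}ojasiewicz inequality gives growth of some finite order $q\ge2$. Our rate is then polynomially faster than $k^{-1/2}$.

For instance, let $F(x)=\|x\|^q$ on the unit ball. Then $\psi(t)=(t/q)^{q/(q-1)}$ for $t\le q$. When $q>2$, Corollary~\ref{cor} and Theorem~\ref{thm2} both give the order $(\delta^2/(nk))^{q/(2q-2)}$ for large $k$. For $q=4$ the rate is $(nk)^{-2/3}$.

\section{Conclusions}
Under the assumptions of \cite{hou}, the rate $\mathcal{O}(k^{-1/2})$ for convex problems can be replaced by $\psi(c\delta/\sqrt{nk})+\mathcal{O}(1/k)$, and the expected error is $o(k^{-1/2})$ on every problem. The first term matches a lower bound that holds for each objective and constraint set. We have not treated nonconvex objectives. We also do not know the best dependence on $\ell$ for $K<K_0$, or whether the same guarantee is possible without tuning.

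\section{Appendix}
\subsection{Proof of Lemma \ref{l1}}\label{pl1}
\begin{proof}
The four sequences in the definition of $w_j$ have sums at most $2$, $3$, $2$ and $1$. Hence $\sum_jw_j\le8$. Clearly $w_j\le1$.

Since $\delta\le LD$ and $1\le Q\le K$, we have $LD/Q\le\eps\le LD/\sqrt Q$. Therefore $1\le J\le1+\log_{16}K\le K$, and
\[
\frac{\eps^2Q}{16LD^2}\le\mu_J\le\frac{\eps^2Q}{LD^2}\le L .
\]
This gives the first and last relations in \eqref{rel1}. The second follows from $L/(\mu_jw_j)\ge1$. The third follows from $w_j\ge2^{j-J}$, which gives $\mu_j/w_j^2\le4^{j-J}\mu_J$.

For $j>\ell$, the bounds $w_j\ge2^{\ell-j}$ and $16^\ell\ge16LD/\delta$ give $\mu_jw_j\ge16^\ell\eps/(2D)\ge8L\eps/\delta$. This proves \eqref{rel2}.

Finally, $\mu_jw_j\ge8^{j-1}L/Q$, so
\[
\sum_jT_j\le2\sqrt Q\sum_{j\ge1}8^{-(j-1)/2}\le4K/\tau .
\]
The number of iterations is thus at most
\[
\tau+\sum_j\big(2T_j(m_j+\tau)+b_j\big)\le K+\sum_j(3w_jK+7\tau T_j)\le53K.\qedhere
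\]
\end{proof}

\subsection{Proof of Lemma \ref{l2}}\label{pl2}
\begin{proof}
Fix $j$, and drop it from $\mu,w,T,m,\zeta,\Phi$ and $x^\circ$. Put
\[
A_t=t(t+1)/2,\qquad H=F+\ip{\zeta}{\cdot},\qquad R=\tfrac\mu2\|\cdot-\bar x_{j-1}\|^2 ,
\]
so that $\Phi=H+R$. Let $\tilde x_t$ be the network average of $\hat x_t$.

\textit{Step 1: consensus errors.} Each of the collections $x_{j-1},x_j,u_t,v_t,\hat x_t$ is a convex combination of collections $W\theta$ with $\theta\in\X^n$. Hence it lies in $\X^n$, and
\begin{equation}\label{cons}
|x_{j-1}|_\perp,\ |x_j|_\perp,\ |u_t|_\perp,\ |v_t|_\perp,\ |\hat x_t|_\perp\le\rho D .
\end{equation}
Given the past, $\bar s_t=\bar g_t$ has mean $\zeta+\frac1n\sum_i\nabla F_i(\hat x_t^i)$. We can therefore write
\[
\bar s_t=\nabla H(\tilde x_t)+B_t+N_t ,
\]
where $\|B_t\|\le L\rho D$ and $N_t$ has conditional mean zero. By independence,
\begin{equation}\label{var}
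\E\|N_t\|^2\le\frac{\delta^2}{nm}\quad(j\le\ell),\qquad
\E\|N_t\|^2\le\frac{L^2}{nm}\big(\E\|\tilde x_t-\bar x_{j-1}\|^2+4\rho^2D^2\big)\quad(j>\ell).
\end{equation}
Each $g_t^i$ is one minibatch gradient plus at most $J$ minibatch differences. Minkowski's inequality gives $\E|g_t|\le G+JLD$.

\textit{Step 2: the averaged subproblem.} We have $\nabla q_t^i(v)=a_t^i+\beta_tv$, where $a_t^i=ts_t^i-t\mu x_{j-1}^i-\beta_{t-1}v_{t-1}^i$. By \eqref{rho} and \eqref{cons}, $|a_t|_\perp\le\rho(t|g_t|+\beta_tD)$. The function
\[
q_t(v)=t\ip{\bar s_t}{v}+tR(v)+\frac{\beta_{t-1}}2\|v-\bar v_{t-1}\|^2
\]
has gradient $\bar a_t+\beta_tv$. The map $v\mapsto\ip{\bar a_t+\beta_tv}{v-x^\circ}$ is convex, and $\bar v_t=\bar\theta_t$. Jensen's inequality and Fact~\ref{f2} then give
\[
\ip{\nabla q_t(\bar v_t)}{\bar v_t-x^\circ}\le\frac1n\sum_i\ip{\bar a_t+\beta_t\theta_t^i}{\theta_t^i-x^\circ}\le\frac{6\beta_tD^2}{m}+D|a_t|_\perp .
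\]
Write $d_t=\|\bar v_t-\bar v_{t-1}\|$. Expanding the quadratic $q_t(x^\circ)$ around $\bar v_t$, we obtain
\begin{align}
t\ip{\bar s_t}{\bar v_t-x^\circ}+tR(\bar v_t)\le{}&tR(x^\circ)+\frac{\beta_{t-1}}2\big(\|\bar v_{t-1}-x^\circ\|^2-d_t^2\big)\nonumber\\
&-\frac{\beta_t}2\|\bar v_t-x^\circ\|^2+\frac{6\beta_tD^2}{m}+D|a_t|_\perp .\label{three}
\end{align}

\textit{Step 3: the potential.} We have $\bar u_t-\tilde x_t=\eta_t(\bar v_t-\bar v_{t-1})$, $A_t\bar u_t=A_{t-1}\bar u_{t-1}+t\bar v_t$ and $A_t\eta_t^2\le2$. Smoothness of $H$ at $\tilde x_t$, together with convexity of $H$ and $R$, yields
\begin{equation}\label{acc}
A_t\Phi(\bar u_t)\le A_{t-1}\Phi(\bar u_{t-1})+t\big[H(x^\circ)+\ip{\nabla H(\tilde x_t)}{\bar v_t-x^\circ}+R(\bar v_t)\big]+Ld_t^2 .
\end{equation}
Since $\mu\le L$, we have $\beta_{t-1}\ge\mu(4+t(t-1)/2)\ge\mu t^2/3$. By Young's inequality,
\begin{equation}\label{young}
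-t\ip{N_t}{\bar v_t-x^\circ}\le-t\ip{N_t}{\bar v_{t-1}-x^\circ}+\frac3\mu\|N_t\|^2+\frac{\beta_{t-1}}4d_t^2 .
\end{equation}
The first term on the right has mean zero. Define
\[
P_t=\E\Big[A_t\big(\Phi(\bar u_t)-\Phi(x^\circ)\big)+\frac{\beta_t}2\|\bar v_t-x^\circ\|^2\Big].
\]
Combine \eqref{three}--\eqref{young}. The total coefficient of $d_t^2$ is nonpositive because $L\le\beta_{t-1}/4$. Hence
\begin{equation}\label{pot}
P_t\le P_{t-1}+\frac3\mu\E\|N_t\|^2+U_t,\qquad
U_t:=\frac{6\beta_tD^2}m+\rho\beta_tD^2+t\rho D\big(G+(J+1)LD\big).
\end{equation}
Lemma~\ref{l1} gives $\beta_t\le4L+\mu T^2\le8L/w$ and $J\le K$. Using also $mT\ge wK$ and \eqref{rho}, we find
\begin{equation}\label{sums}
\frac1{T^2}\sum_{t=1}^TU_t\le\frac{59LD^2}{w^2K},\qquad
\frac{P_0}{T^2}=\frac{2L\,\E\|z_j\|^2}{\mu^2T^2}\le\frac{2wS_j}{\mu}.
\end{equation}

\textit{Step 4: the case $j\le\ell$.} By \eqref{var},
\[
\frac1{T^2}\sum_{t=1}^T\frac3\mu\E\|N_t\|^2\le\frac{3\delta^2}{\mu nmT}\le\frac{3\eps^2}{\mu w}.
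\]
Since $\E e_j\le2P_T/T^2$, the claim follows from \eqref{pot}, \eqref{sums} and the third relation in \eqref{rel1}.

\textit{Step 5: the case $j>\ell$.} Let $P=\max_{0\le t\le T}P_t$, which is finite. Since $\beta_t\ge4L$, we have $\E\|\bar v_t-x^\circ\|^2\le P/(2L)$ for all $t$. The point $\tilde x_t$ is a convex combination of $\bar v_0,\dots,\bar v_{t-1}$ with deterministic weights, and $\bar x_{j-1}=\bar v_0$. Hence $\E\|\tilde x_t-\bar x_{j-1}\|^2\le2P/L$.

By \eqref{rel1} and \eqref{rel2},
\[
\frac{3TL}{\mu nm}\le\frac{3T^2L}{\mu wnK}\le\frac{12L^2}{\mu^2w^2nK}\le\frac14 .
\]
It follows from \eqref{var} that $\sum_t\frac3\mu\E\|N_t\|^2\le P/2+L\rho^2D^2$. Summing \eqref{pot} and rearranging gives
\[
P\le2P_0+2L\rho^2D^2+2\sum_{t=1}^TU_t .
\]
The claim again follows from $\E e_j\le2P/T^2$, \eqref{sums} and \eqref{rel1}.
\end{proof}

\subsection{Proof of Lemma \ref{l3}}\label{pl3}
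\begin{proof}
Add the optimality inequalities for $x\in\X(a)$ and $x_j^\circ\in\X(\zeta_j-z_j)$. This gives $\ip{a-\zeta_j+z_j}{x-x_j^\circ}\le0$.

Put $u=\zeta_j-a$ and $v=\mu_j(\bar x_{j-1}-x)$. Since $\mu_j(x-x_j^\circ)=z_j-v$, the inequality becomes $\ip{z_j-u}{z_j-v}\le0$. Therefore
\[
\|z_j\|^2-\|u\|^2-\|v\|^2=2\ip{z_j-u}{z_j-v}-\|z_j-u-v\|^2\le0.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{l4}}\label{pl4}
\begin{proof}
We have $\zeta_1=0$ and $\|z_1\|\le\mu_1D=\eps$, so $S_1\le\eps^2$.

Let $j<J$ and $V_j=\E\|\zeta_{j+1}-\zeta_j\|^2$. The increment $\zeta_{j+1}-\zeta_j$ has mean zero given the history up to the computation of $x_j$. It is therefore orthogonal in mean square to both $z_j$ and $\zeta_j$. Strong convexity of $\Phi_j$ gives $\|\bar x_j-x_j^\circ\|^2\le2e_j/\mu_j$. Apply Lemma~\ref{l3} at level $j+1$, with $a=\zeta_j-z_j$ and $x=x_j^\circ$. Since $\mu_{j+1}=16\mu_j$, we obtain
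\begin{equation}\label{Srec}
S_{j+1}\le S_j+2V_j+512\,\mu_j\E e_j .
\end{equation}

It remains to bound $V_j$. If $j<\ell$, then $V_j=0$. If $j=\ell$, then $b_j=K$, so $V_j\le\delta^2/(nK)\le h_j\eps^2$. If $j>\ell$, Assumption~\ref{a3}, \eqref{cons} and \eqref{rel2} give
\[
V_j\le\frac{L^2}{w_jnK}\big(\E\|\bar x_j-\bar x_{j-1}\|^2+4\rho^2D^2\big)
\le\frac{w_j\mu_j^2}{64}\Big(\frac{2S_j}{\mu_j^2}+\frac{4\E e_j}{\mu_j}+4\rho^2D^2\Big).
\]
Here $\mu_j^2\rho^2D^2\le\mu_jLD^2/K\le h_j\eps^2$ by \eqref{rel1}.

In all three cases, \eqref{Srec} and Lemma~\ref{l2} imply
\[
S_{j+1}\le(1+cw_j)S_j+ch_j\eps^2 .
\]
Iterating this inequality proves the lemma, because $\prod_j(1+cw_j)\le\exp(8c)$ is an absolute constant.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}\label{pt1}
\begin{proof}
The iteration count is in Lemma~\ref{l1}. Note that $LD^2/Q\le E_K$.

(a) Since $w_j\ge2^{1-j}$, we have $h_j\le2^j$. Lemmas~\ref{l4} and \ref{l2} then give $S_j\le c2^j\eps^2$ and $\E e_j\le c2^j\eps^2/\mu_j$.

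Comparing $\Phi_1(\bar x_1)$ with the value of $\Phi_1$ at a point of $\X^*$ gives $F(\bar x_1)-F^*\le\eps D/2+e_1$. For $j\ge2$, comparing $\Phi_j(\bar x_j)$ with $\Phi_j(\bar x_{j-1})$ gives
\[
F(\bar x_j)-F(\bar x_{j-1})\le\ip{\zeta_j}{\bar x_{j-1}-\bar x_j}-\frac{\mu_j}2\|\bar x_j-\bar x_{j-1}\|^2+e_j\le\frac{\|\zeta_j\|^2}{2\mu_j}+e_j .
\]
Summing these bounds, we get for every $1\le j\le J$
\begin{equation}\label{worst}
\E F(\bar x_j)-F^*\le\frac{\eps D}{2}+c\sum_{s\ge1}\frac{2^s}{16^{s-1}}\,\eps D\le c\,\eps D .
\end{equation}
The case $j=J$ is (a).

(b) If $\eps=LD/Q$, take $R_1=0$ and $R_2=F(\bar x_J)-F^*$. Then \eqref{main1} follows from \eqref{worst}, for any $\kappa\ge1$.

Now let $\eps=\delta/\sqrt{nK}$. We show that \eqref{main1} holds for every $\kappa\ge1$ such that
\begin{equation}\label{SJ}
S_J\le c\kappa^2\eps^2 .
\end{equation}
Put $a=\zeta_J-z_J$. Expanding the quadratic term of $\Phi_J$ around $x_J^\circ$ gives
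\[
e_J=F(\bar x_J)-F(x_J^\circ)+\ip{a}{\bar x_J-x_J^\circ}+\frac{\mu_J}2\|\bar x_J-x_J^\circ\|^2 .
\]
By \eqref{tilt}, $\bar x_J$ therefore minimizes $F+\ip a\cdot$ up to error $e_J$. Fact~\ref{f1}(c) gives the first inequality of \eqref{main1}, with $R_1=2\|a\|$ and $R_2=2e_J$.

We have $\E R_1^2\le8S_J\le c\kappa^2\eps^2$. Since $w_J=1$ and $h_J\le2$, Lemma~\ref{l2} and \eqref{rel1} give $\E R_2\le c\kappa^2\eps^2/\mu_J\le c\kappa^2E_K$. This proves \eqref{main1} under \eqref{SJ}.

Because $w_j\ge1/\ell$ for $j\le\ell$, we have $\sum_jh_j\le\ell^2+4/3$. Lemma~\ref{l4} with $r=1$ thus gives \eqref{SJ} with $\kappa=\ell$. Finally, \eqref{main2} follows from Markov's inequality, applied to $R_1^2$ and $R_2$, and the monotonicity of $\psi$.

(c) Let
\[
\Gamma=\inf\{F(x)-F^*:\ x\in\X,\ \dist(x,\X^*)\ge\delta/L\}.
\]
By compactness, $\Gamma\in(0,\infty]$. As $K\to\infty$, we have $\eps\to0$ and $J\to\infty$, because $\tau=\mathcal{O}(\log K)$. Choose $K_0$ such that, for all $K\ge K_0$,
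\[
J>\ell\qquad\text{and}\qquad\eps\le\frac{\delta^2\Gamma}{L^2D^3}.
\]
Markov's inequality and \eqref{worst} with $j=\ell$ give
\[
\E\dist(\bar x_\ell,\X^*)^2\le\frac{\delta^2}{L^2}+D^2\,\frac{c\eps D}{\Gamma}\le\frac{c\delta^2}{L^2}.
\]
Apply Lemma~\ref{l3} at level $\ell+1$, with $a=0$ and with $x$ the point of $\X^*$ nearest to $\bar x_\ell$. Since $\E\|\zeta_{\ell+1}\|^2\le\eps^2$ and $\mu_{\ell+1}=16^\ell\eps/D\le256L\eps/\delta$, we get
\[
S_{\ell+1}\le2\E\|\zeta_{\ell+1}\|^2+\mu_{\ell+1}^2\,\E\dist(\bar x_\ell,\X^*)^2\le c\eps^2 .
\]
Now $\sum_{j>\ell}h_j\le4/3$. Lemma~\ref{l4} with $r=\ell+1$ therefore gives \eqref{SJ} with $\kappa=1$.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}\label{pcor}
\begin{proof}
(a) Fix $s>0$. Treating the cases $t\le s$ and $t>s$ separately in Fact~\ref{f1}(a), we get $\psi(t)\le t\,\omega(Ds)+Dt^2/s$ for all $t\ge0$. By \eqref{main1},
\[
\E F(\bar x_J)-F^*\le\frac{c\ell\delta}{\sqrt{nK}}\,\omega(Ds)+\frac{c\ell^2\delta^2D}{snK}+c\ell^2E_K .
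\]
With $s=K^{-1/4}$, each of the three terms is $o(K^{-1/2})$.

(b) Since $q/(q-1)\le2$, Fact~\ref{f1}(b) and Jensen's inequality give
\[
\E\psi(R_1)\le\gamma^{-1/(q-1)}(\E R_1^2)^{q/(2q-2)} .
\]
Now apply \eqref{main1}.
\end{proof}

\subsection{Proof of Theorem \ref{thm2}}\label{pt2}
\begin{proof}
We may assume $\psi(t)>0$. The set of pairs $(a,x)$ in \eqref{psi} is compact. Hence there are $a\ne0$ with $\|a\|\le t$ and $x_a\in\X(a)$ such that $F(x_a)-F^*=\psi(t)$.

Put $\tilde F=F+\ip{2a}{\cdot}$, and let $\tilde F^*$ be its minimum over $\X$. Since $\tilde F^*\le\tilde F(x_a)$, every $x\in\X$ satisfies
\begin{equation}\label{sep}
[F(x)-F^*]+[\tilde F(x)-\tilde F^*]\ge\psi(t)+2\big[F(x)-F(x_a)+\ip a{x-x_a}\big]\ge\psi(t).
\end{equation}

Let $f_i(x,\xi)=F_i(x)+\delta\xi\ip{a}{x}/\|a\|$. Take $\xi\sim\mathcal N(0,1)$ in the first problem and $\xi\sim\mathcal N(2\|a\|/\delta,1)$ in the second. Both problems satisfy the assumptions, and their objectives are $F$ and $\tilde F$.

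The laws of the $nk$ samples have Kullback-Leibler divergence $2nk\|a\|^2/\delta^2\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. By \eqref{sep}, every output has error at least $\psi(t)/2$ for $F$ or for $\tilde F$. The two failure probabilities therefore sum to at least $3/4$.
\end{proof}

\subsection{Proof of Theorem \ref{thm3}}\label{pt3}
\begin{proof}
For $r=1,\dots,M$, put $a_r=(r-\frac12)D/M$. Define $F^{(r)}$ by $F^{(r)}(a_r)=0$ and
\[
(F^{(r)})'(x)=\max\{-t,\min\{t,L(x-a_r)\}\}.
\]
In problem $r$, every agent has $f_i(x,\xi)=F^{(r)}(x)+\delta\xi x$ with $\xi\sim\mathcal N(0,1)$. Assumptions \ref{a2}--\ref{a4} hold.

For a tilt $a$ with $|a|<t$, the unique minimizer is $a_r-a/L\in[0,D]$. Hence $\psi(s)=s^2/(2L)$ for $s<t$. If $|x-a_r|\ge D/(2M)$, then
\[
F^{(r)}(x)\ge\frac{tD}{2M}-\frac{t^2}{2L}\ge\frac{tD}{4M}.
\]

Draw $r$ uniformly, and compare the law of the transcript with its law when every answer is $\mathcal N(0,\delta^2)$. Given the past, each answer in problem $r$ is Gaussian with variance $\delta^2$ and with mean of size at most $t$. By the chain rule, the divergence between the two laws is at most $nkt^2/(2\delta^2)=\frac14\log M$. The mutual information between $r$ and the transcript obeys the same bound.

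By Fano's inequality, the center nearest to the output differs from $a_r$ with probability at least
\[
1-\frac14-\frac{\log2}{\log M}\ge\frac12 .
\]
On that event the output is at distance at least $D/(2M)$ from $a_r$. Some fixed $r$ therefore has the stated property.
\end{proof}

\end{document}
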